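# Listing triadic concepts: polynomial delay would beat exhaustive search for cliques

Claude

*Autonomous unpublished manuscript*

**Abstract** The formal concepts of a binary relation can be listed with polynomial delay. We ask whether the same holds for the triconcepts of a ternary relation, with no support or density constraint. We prove that such an algorithm would detect $k$-cliques in $n$-vertex graphs in time $n^{k-\Omega(k/\log k)}$ for large fixed $k$, through a reduction that uses no matrix multiplication. Hence, under the combinatorial clique hypothesis, no combinatorial algorithm has polynomial delay. More strongly, under that hypothesis no combinatorial algorithm lists $N$ triconcepts, or checks that a list of $N$ triconcepts is complete, in time $N^{1+o(1)}$ times a fixed polynomial in the size of the context. The main tool is unconditional. We write equality on a large $q$-element set as an intersection of $m$ symmetric relations so that every nonempty proper subfamily has an intersection with only $q^{1-\Omega(1/\log m)}$ concepts. We also show that the saving in this exponent must tend to zero as $m$ grows. For 4-adic contexts the reduction extends to constraints of arbitrary arity. Our lower bound does not cover algorithms based on fast matrix multiplication.

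**Keywords** Formal Concept Analysis · Triadic data · Closed $n$-sets · Polynomial delay · Tripartite hypergraphs · Conditional lower bounds

## 1 Introduction and related work

A formal concept of a binary table is a maximal rectangle of ones (Ganter and Wille 1999). A table may have exponentially many concepts, but they are cheap to produce. NextClosure and several of its successors spend polynomial time between two consecutive outputs (Kuznetsov and Obiedkov 2002). The cost of mining a dyadic context is therefore proportional to the number of patterns, up to a polynomial in the size of the table.

For three-way data the corresponding pattern is the triconcept, a maximal cuboid of ones (Lehmann and Wille 1995). It is mined by Trias (Jäschke et al. 2006), CubeMiner (Ji et al. 2006) and Data-Peeler (Cerf et al. 2009), none of which comes with the dyadic guarantee. Ignatov et al. (2015) bound the running time of Trias through the concept lattices of auxiliary dyadic contexts, rather than through the number of triconcepts. They then compare it with cheaper relaxations, such as OAC-triclusters. Ignatov (2018) showed that the closure operator on which the dyadic algorithms rest has no direct triadic counterpart. These works leave a basic question open. Is exact triadic mining expensive only because there are many triconcepts, or is each triconcept expensive as well?

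The best published guarantees known to us come from hypergraph dualization. Triconcepts are the complements of the minimal transversals of the tripartite hypergraph of *missing* triples. They can therefore be listed in time polynomial in the input size and in their number $N$ (Eiter and Gottlob 1995; Boros et al. 2000), but the dependence on $N$ is superlinear.

On the negative side, Kobayashi et al. (2026) excluded output-polynomial dualization of general hypergraphs under the Exponential Time Hypothesis. Mary (2026) adapted their reduction to exclude polynomial delay for edges of size at most four under the strong form of that hypothesis, and left size three open. Neither result is stated for the partite hypergraphs that correspond to contexts. Moreover, a refutation of the Exponential Time Hypothesis has been announced (OpenAI 2026), and the hyperclique hypothesis has been refuted (Fischer 2026; Alman et al. 2026). We use none of these hypotheses.

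In this paper we show that a polynomial delay algorithm for triconcepts would improve on exhaustive search for $k$-cliques by a factor $n^{\Omega(k/\log k)}$ (Theorem 3). The established polynomial improvements for that problem use algebraic methods, beginning with fast matrix multiplication (Nešetřil and Poljak 1985). The combinatorial clique hypothesis asserts that this is unavoidable. Under it, there is no combinatorial triadic counterpart of NextClosure, even with exponential memory and amortized delay (Theorem 4). The result is conditional, and it leaves open the question for unrestricted algorithms.

Our reduction shares its plan with that of Kobayashi et al. (2026). The values of a variable are partitioned in many different ways, with one partition for each possible defect of a candidate solution. A defect merges the values within each class of its partition, so that defective candidates give rise to few maximal patterns.

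The triadic case has an obstacle of its own: two elements of the same dimension can never exclude each other. If a candidate has two defects, one dimension can absorb both classes through a value while another dimension retains that value alone. Nothing is then merged. We resolve this in two steps. Partitions without short cycles ensure that simultaneous defects increase the number of patterns only by a constant factor. The isolation method of Valiant and Vazirani (1986) then ensures that many coordinates of a value see exactly one defect.

Section 2 fixes the definitions and the computational problems. Section 3 constructs the representation of equality just outlined and bounds how far it can be improved. Section 4 proves the results on triconcepts. Section 5 treats four dimensions, and Sect. 6 lists open questions.

## 2 Polyadic concepts and their generation

### 2.1 Contexts, boxes and concepts

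We write $[m]=\{1,\dots,m\}$, and all logarithms have base 2.

A *$d$-adic context* is a tuple $\mathbb K=(X_1,\dots,X_d,Y)$ consisting of nonempty finite sets and a relation $Y\subseteq X_1\times\dots\times X_d$ (Voutsadakis 2002). Its size is $\|\mathbb K\|=|X_1|\cdots|X_d|$.

A *box* is a tuple $(A_1,\dots,A_d)$ with $A_p\subseteq X_p$ and $A_1\times\dots\times A_d\subseteq Y$. A *concept* is a box that is maximal under componentwise inclusion. For $d=3$ we speak of tricontexts and triconcepts. Every box extends to a concept. If one component of a concept is empty, all the others are full. So at most $d$ concepts have an empty component, and we call the remaining ones *proper*.

By the concepts of a relation $R\subseteq\Omega\times\Omega$ we mean those of the dyadic context $(\Omega,\Omega,R)$. Equality on $q\ge2$ elements has $q+2$ concepts.

### 2.2 Listing and completeness

**Problem 1** (*Listing all triconcepts*) Given a tricontext $\mathbb K$, output each of its $N$ triconcepts once and halt.

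**Problem 2** (*Completeness of a list*)

*Instance:* A tricontext $\mathbb K$ and a list of $L$ distinct triconcepts of $\mathbb K$.

*Question:* Does the list contain every triconcept of $\mathbb K$?

An algorithm has *polynomial delay* if the time before the first output, between outputs and after the last output is $O(\|\mathbb K\|^C)$ for a constant $C$. Its total time is then $O(N\|\mathbb K\|^C)$. In the dyadic case NextClosure attains this bound, and so it also decides completeness in time $O((L+1)\|\mathbb K\|^C)$.

### 2.3 The clique hypothesis

**Hypothesis 1** (*Combinatorial clique hypothesis*; see Abboud et al. 2018, 2024) For no fixed $k\ge3$ and $\eta>0$ does a combinatorial algorithm decide in time $O(n^{k-\eta})$ whether an $n$-vertex graph has a $k$-clique.

As usual, "combinatorial" is an informal term. It excludes fast matrix multiplication and similar methods based on algebraic cancellation. The concept mining algorithms named in Sect. 1 are all combinatorial. Only Theorem 4 depends on this term or on Hypothesis 1.

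Running times refer to a random access machine. Constants hidden in running times and counting bounds may depend on the fixed parameters $k$, $m$ and $a$.

## 3 Fragile representations of equality

For relations $R_1,\dots,R_m$ and a nonempty set $T\subseteq[m]$, put $R_T=\bigcap_{u\in T}R_u$. If the relations are the layers of a tricontext, then $R_T$ holds between an object and an attribute exactly when they are related under all conditions in $T$.

**Definition 1** Let $|\Omega|=q\ge2$ and $\delta>0$. Reflexive symmetric relations $R_1,\dots,R_m$ on $\Omega$ form an *$(m,\delta)$-fragile equality* if

1. $R_{[m]}$ is equality, and
2. $R_T$ has at most $q^{1-\delta}$ concepts whenever $\emptyset\ne T\subsetneq[m]$.

The obvious example takes $\Omega$ to be a set of words of length $m$ and lets $R_u$ compare the $u$-th letters. It gives $\delta\approx1/m$, which is too small for our reduction. We shall obtain $\delta=\Omega(1/\log m)$.

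### 3.1 Lines without short cycles

The first lemma is a greedy construction of a graph of large girth, in the tradition of Erdős and Sachs (1963).

**Lemma 1** *Let $r\ge32m^4$. There is a bipartite incidence graph between a set $\Omega_0$ of $r^5$ points and $m$ groups of $r^4$ lines such that every point lies on exactly one line of each group and no cycle has length at most 8. It can be built in time $O(r^{10})$.*

*Proof* Begin with empty lines and insert the points one at a time. For a new point, choose one line from each group in turn. Require that the line has fewer than $2r$ points, and that its distance from every line already chosen for this point exceeds 6. Distances are measured before the point is inserted. Then every cycle through the new point has length greater than 8.

Fewer than $r^4/2$ lines of a group have $2r$ points. With $D=2rm$, at most $1+D+D^2+D^3\le16r^3m^3$ lines are within distance 6 of a given line. The distance requirement thus excludes at most $16r^3m^4\le r^4/2$ lines, and a choice always exists. It is found by breadth-first search in a graph of size $O(r^5)$. □

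For $S\subseteq[m]$, let $L_S$ relate two points if they are equal or lie on a common line from a group in $S$.

**Lemma 2** *The relation $L_S$ has at most $3r^5$ proper concepts. If $|S|=1$, it has at most $r^4$.*

*Proof* For $|S|=1$ the relation is an equivalence with at most $r^4$ classes, which proves the second claim.

In general, at most $2r^5$ concepts $(P,Q)$ have a one-element component. Consider a concept with distinct $x,x'\in P$ and distinct $y,y'\in Q$. We use two consequences of the girth. Two points lie on at most one common line, and three pairwise collinear points lie on one line.

Suppose that $(x,x')\notin L_S$. Then the four points are distinct, and they are joined by lines $xy$, $xy'$, $x'y$, $x'y'$ from groups in $S$. The first two lines differ from the last two. If both $xy=xy'$ and $x'y=x'y'$, the incidence graph has a 4-cycle. If exactly one of these equalities holds, it has a 6-cycle. If neither holds, it has an 8-cycle. Each case is impossible.

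So $x$ and $x'$ lie on a line $\lambda$ from a group in $S$. Every point of $Q$ is related to both of them and hence lies on $\lambda$. Applying the same argument to $y,y'$ gives $P\subseteq\lambda$. By maximality, $P=Q=\lambda$. There are at most $mr^4\le r^5$ such concepts. □

### 3.2 Isolating one missing relation

Let $m\ge2$, $\ell=\lceil\log m\rceil+1$ and $g=\ell\,4^\ell$. The next lemma is the hashing argument of Valiant and Vazirani (1986).

**Lemma 3** *There is a list $Z_1,\dots,Z_g$ of subsets of $[m]$ such that every nonempty $S\subseteq[m]$ satisfies $|S\cap Z_i|=1$ for at least $g/(8\ell)$ indices $i$.*

*Proof* Embed $[m]$ in the field with $2^\ell$ elements, written as $\ell$-bit vectors. For each $j\in[\ell]$ and each pair of field elements $b,b'$, list the set of those $u\in[m]$ for which the first $j$ bits of $bu+b'$ vanish.

Let $s=|S|$, and choose $j\in[\ell]$ with $2s\le2^j<4s$. For random $b,b'$, the elements of $S$ belong to the listed set pairwise independently, each with probability $2^{-j}$. The probability that exactly one of them belongs to it is at least
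$$s2^{-j}\bigl(1-(s-1)2^{-j}\bigr)\ge\tfrac14\cdot\tfrac12 .$$
This value of $j$ accounts for a fraction $1/\ell$ of the list. □

### 3.3 The construction

**Theorem 1** *Let $m\ge2$, $r\ge3^{16\ell}$ and $q=r^{5g}$. There is an $(m,\delta)$-fragile equality on $q$ elements with $\delta=1/(80\ell)$. Its tables can be computed in time $O(q^2)$.*

*Proof* The bound on $r$ allows us to apply Lemma 1. Put $\Omega=\Omega_0^g$ and define
$$(x,y)\in R_u\iff (x_i,y_i)\in L_{Z_i\setminus\{u\}}\ \text{ for all } i\in[g].$$
These relations are reflexive and symmetric, and each table entry takes constant time.

Let $T\ne\emptyset$ and $S=[m]\setminus T$. Two distinct points share at most one line, so
$$(x,y)\in R_T\iff (x_i,y_i)\in L_{Z_i\cap S}\ \text{ for all } i\in[g]. \tag{1}$$
In particular, $R_{[m]}$ is equality.

Let $(P,Q)$ be a proper concept of $R_T$. By (1), its projection to coordinate $i$ extends to a proper concept $(P_i,Q_i)$ of $L_{Z_i\cap S}$. The pair $(\prod_iP_i,\prod_iQ_i)$ is a box containing $(P,Q)$, so the two are equal. Hence the number of proper concepts of $R_T$ is at most the product of the numbers for the coordinates.

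If $S\ne\emptyset$, then by Lemma 3 some $t\ge g/(8\ell)\ge1$ coordinates have $|Z_i\cap S|=1$. By Lemma 2 the product is at most
$$(3r^5)^g(3r)^{-t}\le\tfrac13\,q\,3^g\,r^{-g/(8\ell)}\le\tfrac13\,q\,r^{-g/(16\ell)}=\tfrac13\,q^{1-\delta}.$$
At most two concepts are not proper, and $q^{1-\delta}\ge3$. So the total is at most $q^{1-\delta}$. □

### 3.4 How large the saving can be

A value of $\delta$ independent of $m$ would strengthen the results of Sect. 4. We show that no such value exists. This subsection is not needed for the reductions. The proof uses the graph entropy of Körner (1973) and the Ramsey bound of Erdős and Szekeres (1935).

**Lemma 4** *Let $0<\delta\le1$, and let a graph have at most $q$ maximal cliques. Every set $U$ of $v\ge q^{\delta/4}$ vertices contains a clique or an independent set of size at least $\frac12q^{\delta^2/80}$.*

*Proof* Let $w-1\ge1$ be the largest size of such a subset of $U$, and put $t=\lceil8/\delta\rceil$. By the Erdős–Szekeres bound, any $w^t$ vertices contain a $t$-clique or an independent set of size $w$. Within $U$ only the first alternative can occur.

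If $v\ge w^t$, averaging over subsets of size $w^t$ shows that $U$ has at least $(v/w^t)^t$ cliques of size $t$. It has at most $qw^t$ of them, because each maximal clique meets $U$ in fewer than $w$ vertices. Thus $v\le q^{1/t}w^{t+1}$, and this also holds if $v<w^t$. Since $t+1\le10/\delta$, we obtain $w\ge q^{\delta^2/80}$. Finally, $w-1\ge w/2$. □

**Theorem 2** *Every $(m,\delta)$-fragile equality with $m\ge4$ has $\delta^2\le800/\log m$.*

*Proof* For a nonempty $S\subsetneq[m]$, let $\Gamma_S$ be the graph of $R_{[m]\setminus S}$ without its loops. These graphs increase with $S$, and disjoint sets give edge-disjoint graphs. Each $\Gamma_{\{u\}}$ has an edge, since equality has more than $q^{1-\delta}$ concepts. Hence $m\le q^2$. Also $\delta\le1$. If $q^{3\delta/4}<2$, the claim follows from these two facts, so assume otherwise.

Let $\Psi(S)$ be the maximum of the conditional entropy $H(x\mid W)$, where $x$ is uniform on $\Omega$ and $W$ is a random independent set of $\Gamma_S$ that contains $x$. Then $0\le\Psi(S)\le\log q$. We claim that, whenever $S$ is partitioned into nonempty sets $S_1$ and $S_2$,
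$$\max_{i=1,2}\Psi(S_i)\ge\Psi(S)+\tfrac14\left(\tfrac{\delta^2}{80}\log q-1\right). \tag{2}$$

Divide $\Omega$ into classes of points having the same row in $R_{[m]\setminus S}$. Distinct rows give distinct concepts, so there are at most $q^{1-\delta}$ classes. Each class is a clique of $\Gamma_S$. By symmetry, two classes are joined by all possible edges or by none.

Take $(x,W)$ attaining $\Psi(S)$. Let $F_0$ be the class of $x$, and let $\overline W$ be the set of classes that meet $W$. Since $W$ meets each class at most once,
$$\Psi(S)=H(F_0\mid W)\le H(F_0\mid\overline W).$$

Suppose that each class is partitioned into cells that are independent in $\Gamma_{S_i}$. Write $c_i(y)$ for the cell of $y$. Choose a uniform point $y_F$ in every class $F$, independently of each other and of $(F_0,\overline W)$. Put
$$y=y_{F_0},\qquad W_i=\bigcup_{F\in\overline W}c_i(y_F).$$
Then $y$ is uniform on $\Omega$, and $W_i$ is an independent set of $\Gamma_{S_i}$ containing $y$. Given $W_i$, the class $F_0$ has its conditional distribution given $\overline W$, and $y$ is uniform in the selected cell of that class. Therefore
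$$\Psi(S_i)\ge H(F_0\mid\overline W)+\mathbb E\log|c_i(y)|\ge\Psi(S)+\mathbb E\log|c_i(y)|. \tag{3}$$

It remains to choose the cells. A maximal clique $P$ of $\Gamma_{S_1}$ gives a concept $(P,P)$, so Lemma 4 applies to this graph. From each class, repeatedly remove a set supplied by that lemma until fewer than $q^{\delta/4}$ points remain. At most $q^{1-3\delta/4}\le q/2$ points remain in total.

Use the removed independent sets as cells for $i=1$. Use the removed cliques, which are independent in $\Gamma_{S_2}$, as cells for $i=2$. Make all other cells singletons. Adding (3) for $i=1,2$ gives (2).

Finally, start with a set $S$ of size $2^j$, where $j=\lceil\log m\rceil-1$, and halve it $j$ times using (2). Since $\Psi$ stays between $0$ and $\log q$,
$$\delta^2\le\frac{320}{j}+\frac{80}{\log q}\le\frac{640}{\log m}+\frac{160}{\log m}. \qquad\square$$

## 4 Complexity of triconcept generation

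### 4.1 The tricontext associated with a graph

Fix $k=3h$ with $h\ge2$, and divide $[k]$ into sets $V_1,V_2,V_3$ of size $h$. Let $\mathcal E_p$ be the family of two-element subsets of $[k]\setminus V_p$. Each $\mathcal E_p$ has $m=h(2h-1)$ members, and we identify it with $[m]$ when indexing relations. Every two-element subset of $[k]$ belongs to at least one $\mathcal E_p$.

Take the $(m,\delta)$-fragile equality of Theorem 1 on a set $\Omega$ of $q$ elements. Since $4m<k^2$, we have $\ell\le2\log k$. Hence
$$\delta h\ge\sigma k,\qquad\text{where }\ \sigma=\frac1{480\log k}. \tag{4}$$

**Definition 2** Let $\Gamma$ be a simple graph on $\Omega$ with at least one edge. Its *associated tricontext* $\mathbb K(\Gamma)=(X_1,X_2,X_3,Y)$ is defined as follows.

The set $X_p$ consists of the pairs $(e,\alpha)$, where $e\in\mathcal E_p$ and $\alpha\colon e\to\Omega$ maps $e$ onto an edge of $\Gamma$.

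A triple $\bigl((e_1,\alpha_1),(e_2,\alpha_2),(e_3,\alpha_3)\bigr)$ belongs to $Y$ if, whenever $\{p,s,t\}=\{1,2,3\}$,
$$(\alpha_s(i),\alpha_t(i))\in R_{e_p}\quad\text{for all } i\in e_s\cap e_t. \tag{5}$$

Note that $e_s\cap e_t\subseteq V_p$. Thus two dimensions hold the values of an index $i\in V_p$, and the third dimension determines how strictly these values are compared. The tricontext has size $O(q^6)$ and can be built within that time.

Let $A_p\subseteq X_p$ for $p=1,2,3$. Put
$$T_p=\{e: (e,\alpha)\in A_p\text{ for some }\alpha\},\qquad P_{i,p}=\{\alpha(i):(e,\alpha)\in A_p,\ i\in e\}.$$
We call $(A_1,A_2,A_3)$ *saturated* if $T_p=\mathcal E_p$ for all $p$.

Suppose that all three sets $A_p$ are nonempty. In (5) the three elements range independently over these sets. So $(A_1,A_2,A_3)$ is a box if and only if
$$P_{i,s}\times P_{i,t}\subseteq R_{T_p}\quad\text{whenever }\{p,s,t\}=\{1,2,3\}\text{ and } i\in V_p. \tag{6}$$

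**Lemma 5** *The saturated triconcepts of $\mathbb K(\Gamma)$ are in one-to-one correspondence with the ordered $k$-cliques of $\Gamma$.*

*Proof* In a saturated box, both sets on the left of (6) are nonempty and $R_{T_p}$ is equality. Both sets therefore equal the same singleton $\{v(i)\}$. It follows that
$$A_p=\{(e,v|_e):e\in\mathcal E_p\}\qquad(p=1,2,3). \tag{7}$$
Every pair of indices belongs to some $\mathcal E_p$, so $v$ is an ordered clique.

Conversely, for an ordered clique $v$, the sets (7) satisfy (6) and form a saturated box. Any box containing it is also saturated, and so has exactly one element for each $p$ and each $e\in\mathcal E_p$. Hence the box is maximal. □

**Lemma 6** *The tricontext $\mathbb K(\Gamma)$ has $O(q^{(1-\sigma)k})$ unsaturated triconcepts. They can be listed in time $O(q^{(1-\sigma)k+6})$.*

*Proof* At most three triconcepts are not proper. Let $(A_1,A_2,A_3)$ be a proper unsaturated one. For each $i\in V_p$, use (6) to extend $(P_{i,s},P_{i,t})$ to a concept $(P^*_{i,s},P^*_{i,t})$ of $R_{T_p}$, where $s<t$ are the two other dimensions. Define
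$$A_p^*=\{(e,\alpha)\in X_p:\ e\in T_p\text{ and }\alpha(i)\in P^*_{i,p}\text{ for all } i\in e\}. \tag{8}$$
Then $A_p\subseteq A_p^*$, and the sets $T_p$ are unchanged. The new triple satisfies (6), so it is a box. By maximality, $A_p=A_p^*$ for all $p$.

The triconcept is thus determined by $(T_1,T_2,T_3)$ together with one dyadic concept for each $i\in[k]$. There are at most $2^{3m}$ choices of $(T_1,T_2,T_3)$. For some $p$ we have $\emptyset\ne T_p\subsetneq\mathcal E_p$, so each of the $h$ indices in $V_p$ has at most $q^{1-\delta}$ choices. Every other index has at most $q+2$. By (4), the total is at most
$$3+2^{3m}(q+2)^{2h}q^{(1-\delta)h}=O(q^{(1-\sigma)k}).$$

To produce the list, first compute the concepts of all the relations $R_T$ by NextClosure, in time $O(q^4)$. Form (8) for every choice counted above, and add the three boxes with one empty and two full components. All these candidates are unsaturated. Test in time $O(q^6)$ whether each is a triconcept, and remove repetitions with a trie. □

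### 4.2 The lower bound

The two lemmas give the following procedure.

**Algorithm 1** Clique detection by a completeness test

*Input:* a graph $\Gamma$ with $n$ vertices and at least one edge.

*Output:* whether $\Gamma$ has a $k$-clique.

1. Take the least $r\ge3^{16\ell}$ with $q=r^{5g}\ge n$.
2. Add isolated vertices to $\Gamma$ until it has $q$ vertices, and build $\mathbb K(\Gamma)$.
3. List the unsaturated triconcepts as in Lemma 6.
4. Answer "yes" if and only if this list is incomplete.

**Theorem 3** *Let $C\ge1$ and $\varepsilon\ge0$. Suppose that Problem 1 can be solved in time $O(N^{1+\varepsilon}\|\mathbb K\|^C)$, or Problem 2 in time $O((L+1)^{1+\varepsilon}\|\mathbb K\|^C)$. Then, for every fixed $k\ge6$ divisible by 3, the existence of a $k$-clique in an $n$-vertex graph can be decided in time*
$$O\!\left(n^{(1+\varepsilon)\left(k-\frac{k}{480\log k}\right)+6C}\right).$$
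*The procedure calls the assumed algorithm once and otherwise uses no matrix multiplication.*

*Proof* The first assumption implies the second by the standard time-out argument (Lawler et al. 1980). Run the listing algorithm for the time it is allowed when $N\le L+1$. If it halts, compare the number of its outputs with $L$. If it does not, the given list is incomplete.

Now apply Algorithm 1, which is correct by Lemma 5. Since $k$ is fixed, $q=O(n)$. By Lemma 6, steps 1–3 take time $O(n^{(1-\sigma)k+6})$. They produce an instance of Problem 2 with $L=O(n^{(1-\sigma)k})$ and $\|\mathbb K\|=O(n^6)$. Substituting these values gives the bound. □

A polynomial delay algorithm has $\varepsilon=0$, so the exponent is $k-\Omega(k/\log k)$ for large $k$. Values of $k$ not divisible by 3 reduce to this case by guessing one or two vertices.

**Theorem 4** *Assume Hypothesis 1. There is an absolute constant $c>0$ such that, for every $C\ge1$, no combinatorial algorithm lists the $N$ triconcepts of every tricontext $\mathbb K$ in time*
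$$O\!\left(N^{1+c/\log(C+1)}\,\|\mathbb K\|^C\right).$$
*The same holds for Problem 2, with $L+1$ in place of $N$. In particular, no combinatorial algorithm lists triconcepts with polynomial delay, or in total time $N^{1+o(1)}\|\mathbb K\|^{O(1)}$.*

*Proof* Let $k\ge6$ be the least multiple of 3 with $\sigma k/2\ge6C+1$. Then $\log k=O(\log(C+1))$. For a suitable absolute constant $c$ we therefore have $\varepsilon=c/\log(C+1)\le\sigma/2$. The exponent in Theorem 3 is at most
$$k-\sigma k/2+6C\le k-1.$$
If the assumed algorithm is combinatorial, so is Algorithm 1. This contradicts Hypothesis 1. □

Adding a dimension with a single element adds at most one concept and otherwise preserves the concepts. So Theorem 4 holds for $d$-adic contexts for every fixed $d\ge3$. With the same hypothesis and the same restriction on algorithms, it also excludes polynomial delay for minimal transversals of 3-uniform hypergraphs, even tripartite ones.

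## 5 Four dimensions: constraints of arbitrary arity

The construction of Sect. 4 requires each constraint to avoid one of the sets $V_p$. This is automatic for binary constraints, but it fails for larger ones. A fourth dimension removes the requirement.

Consider $k=2h$ variables over a domain $\Omega$, subject to $m\ge2$ constraints. Constraint $j$ is an arbitrary table on a set $e_j\subseteq[k]$ of at most $a$ variables, and every variable occurs in some constraint. After adding values that satisfy no constraint, we may assume that $\Omega$ carries the $(2m,\delta)$-fragile equality of Theorem 1. This changes $q=|\Omega|$ by at most a constant factor, and $\delta\ge1/(320\log m)$. Divide $[k]$ into halves $V$ and $V'$.

**Definition 3** The *associated 4-adic context* has
$$X_1=X_2=\{(j,\alpha):j\in[m],\ \alpha\colon e_j\cap V\to\Omega\},$$
$$X_3=X_4=\{(j,\alpha):j\in[m],\ \alpha\colon e_j\cap V'\to\Omega\}.$$
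A tuple $\bigl((j_p,\alpha_p)\bigr)_{p=1}^4$ belongs to its relation if all of the following hold.

1. $(\alpha_1(i),\alpha_2(i))\in R_{j_3}\cap R_{m+j_4}$ wherever both values are defined.
2. $(\alpha_3(i),\alpha_4(i))\in R_{j_1}\cap R_{m+j_2}$ wherever both values are defined.
3. The maps $\alpha_1,\alpha_2$ agree on their common variables, or the maps $\alpha_3,\alpha_4$ do.
4. If $j_1=j_2=j_3=j_4=j$, then $\alpha_1\cup\alpha_3$ satisfies constraint $j$.

For a box, let $T_p\subseteq[m]$ be the set of constraint indices occurring in $A_p$. Let $P_{i,p}$ be the set of values that $A_p$ gives to variable $i$. Call the box *saturated* if every $T_p$ equals $[m]$.

**Lemma 7** *The associated context has a saturated concept if and only if the constraints are satisfiable. It has $O(q^{k-\delta h})$ unsaturated concepts.*

*Proof* In a saturated box, conditions 1 and 2 force each variable to have a single value, as in Lemma 5. By condition 4 these values form a solution. Conversely, the restrictions of a solution form a saturated box, which extends to a saturated concept.

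Now take a proper unsaturated concept. Call the pair of dimensions $(1,2)$ *rigid* if every element of $A_1$ agrees with every element of $A_2$ on their common variables. Call it *deficient* if $T_1\ne[m]$ or $T_2\ne[m]$. Use the same terms for $(3,4)$.

Some pair is both rigid and deficient. Indeed, at least one pair is rigid by condition 3. If both are rigid, choose a deficient one. If exactly one is rigid, it must be deficient, because otherwise condition 1 or 2 would make the other pair rigid too.

Suppose that this pair is $(3,4)$; the other case is symmetric. For $i\in V'$, extend $(P_{i,3},P_{i,4})$ to a concept of equality. For $i\in V$, extend $(P_{i,1},P_{i,2})$ to a concept of $R_T$, where
$$T=T_3\cup\{m+j:j\in T_4\}\subsetneq[2m].$$
Let $A_p^*$ consist of all $(j,\alpha)\in X_p$ with $j\in T_p$ whose values lie in these extended sets.

For $j\in T_1\cap T_2\cap T_3\cap T_4$, the concepts chosen for the variables in $e_j\cap V'$ are proper, so their components are singletons. Hence $A_3^*$ has a unique element $(j,\beta_j)$, which also lies in $A_3$. For each such $j$, delete from $A_1^*$ every $(j,\alpha)$ for which $\alpha\cup\beta_j$ violates constraint $j$. No element of $A_1$ is deleted.

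The resulting tuple is a box. Condition 1 holds by the choice of the concepts of $R_T$. Conditions 2 and 3 hold because the pair $(3,4)$ is still rigid and the relations are reflexive. Condition 4 holds by the deletion. This box contains the original concept, so the two are equal.

The concept is therefore determined by the chosen pair, the four sets $T_p$ and the $k$ dyadic concepts. Including those that are not proper, there are at most
$$4+2\cdot2^{4m}(q+2)^hq^{(1-\delta)h}$$
unsaturated concepts. □

**Theorem 5** *Suppose that some algorithm lists the $N$ concepts of every 4-adic context in time $O(N\|\mathbb K\|^C)$, where $C\ge1$. Then, for fixed even $k$, $m\ge2$ and $a$, any system of $m$ constraints of arity at most $a$ on $k$ variables over a $q$-element domain can be tested for satisfiability in time*
$$O\!\left(q^{\,k-\frac{k}{640\log m}+4aC}\right).$$

*Proof* As above, assume that every variable occurs in a constraint. A variable that does not occur plays no part in the context and can only lower the count in Lemma 7. The associated context has size $O(q^{4a})$ and can be built within that time.

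Run the listing algorithm for the time it is allowed when $N$ is at most the bound of Lemma 7. If it halts, look for a saturated concept in its output. If it does not, a saturated concept exists. Finally, $\delta h\ge k/(640\log m)$. □

Once $k$ exceeds a sufficiently large multiple of $Ca\log m$, this saves a fraction $\Omega(1/\log m)$ of the exponent for arbitrary constraint tables. The algorithms of Fischer (2026) and Alman et al. (2026) save a positive fraction that depends on the arity. We do not know whether their methods reach the bound of Theorem 5 as the arity grows, and we derive no lower bound from that theorem.

## 6 Conclusion

We have reduced clique detection to the generation of all triconcepts of a tricontext. Under the combinatorial clique hypothesis, this separates two dimensions from three for combinatorial algorithms: dyadic concepts cost polynomial time each, while triconcepts do not. The difficulty is present without support thresholds, and it remains when a list is supplied and only its completeness is in question. It gives a further reason, beyond the size of the output, for relaxations such as those studied by Ignatov et al. (2015).

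The following questions remain open:

- Can fast matrix multiplication, or another algebraic method, list triconcepts with polynomial delay?
- Is there, for each $\varepsilon>0$, a combinatorial algorithm with total time $N^{1+\varepsilon}\|\mathbb K\|^{C(\varepsilon)}$? Under Hypothesis 1, Theorem 4 forces $C(\varepsilon)\ge2^{\Omega(1/\varepsilon)}$ as $\varepsilon\to0$.
- Where between $1/\log m$ and $1/\sqrt{\log m}$ does the best saving of a fragile equality lie?
- Does Theorem 2 hold for relations that are not symmetric?
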